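# Error of Turbo and Low-Density Parity-Check Decoding up to the Critical Interaction Strength

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ikeda, Tanaka, and Amari approximated the error of turbo and low-density parity-check (LDPC) decoding by a curvature term, obtained from a formal expansion without a remainder bound. We give a non-perturbative and more accurate version of their result. Let $w$ bound the total interaction acting on one bit, and let $\varepsilon$ bound the part shared by two bits. If $w\le1-\delta$ and $\varepsilon\le\varepsilon_0(\delta)$, the decoder converges and its soft output has error $O(w\varepsilon)$. The curvature term can leave a remainder of order $w^2\varepsilon$, so it does not improve the order in $\varepsilon$. We find the missing terms in closed form and reduce the remainder to $O(w\varepsilon^2)$. A further series reaches any accuracy at a geometric rate. The constants are independent of the code length, the girth, the number of bits in a check, and the channel output. The bound one on $w$ cannot be raised.**

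***Index Terms*—belief propagation, information geometry, loop corrections, low-density parity-check (LDPC) codes, turbo decoding, zeros of partition functions.**

## I. Introduction

Turbo and LDPC decoders approximate the posterior means $\eta_{MPM}$ of the bits, whose signs give the maximization of the posterior marginals (MPM). Ikeda, Tanaka, and Amari [1] described both decoders in one geometrical framework. They expressed the principal term of the error by an embedding curvature [1, Theorem 6], and showed that this term vanishes for LDPC codes without loops of length four [1, Theorem 7]. Their analysis concerns a single code of finite length. However, it expands in a parameter that is finally set to one, and it does not bound the neglected terms.

Several descriptions of those terms have since appeared. The loop series of Chertkov and Chernyak [2] is exact but has exponentially many terms. Tractable loop corrections were proposed by Montanari and Rizzo [3], Parisi and Slanina [4], and Mori [5]. They are related to the expansions around mean-field theory in [6], [7].

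Rigorous results need further assumptions. For pairwise interactions, Weitz's tree [8] gives accuracy bounds [9]. For general interactions, cluster expansions around belief propagation converge at high temperature [10] or under a loop-decay hypothesis [11]. For soft checks of strength $\rho$, column weight $d$, and row weight $k$, the usual high-temperature conditions require at least $d\rho=O(1/k)$. Barvinok [12] obtained a zero-free partition function, and hence approximation algorithms, for $d\rho$ up to order $1/\sqrt k$; see [13] for strong external fields. The classical conditions of Holley and Stroock [14] and Israel [15] do not involve $k$, but their constants are smaller than one. Barvinok and Barvinok [16] reached the optimal condition, total interaction below one with arbitrary fields, for $k\le3$. They asked whether it extends to larger $k$.

In this article we reach the same constant for every $k$, provided that no two bits share more than a small amount of interaction. Loops of length four are allowed. In this range we prove global convergence of the decoder, bound the remainder of [1, Theorem 6], and give a correction of higher accuracy. For example, take an LDPC code without loops of length four, with $d\rho<1$ fixed and $d$ large. The correction of [1] is then zero, the error can be of order $1/d$, and our correction reduces it to $O(1/d^2)$ on every bit. Like the expansion in [1], these results concern soft constraints.

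Section II formulates the problem, and section III treats factorizable distributions. Section IV studies perturbations of the posterior, and section V proves convergence. The main result, Theorem 3, is derived in section VI. Section VII treats LDPC codes, further corrections, and optimality, and section VIII concludes.

## II. Formulation of the Problem

### A. Iterative Decoding and Its Equilibrium

Let $x\in\{-1,+1\}^N$. As in [1], the posterior is
$$q(x)\propto\exp(\alpha\cdot x+c(x)),\qquad c=c_1+\cdots+c_K,\tag{1}$$
where $\alpha\in\mathbb R^N$ is arbitrary and the real function $c_r$ belongs to decoder $r$. Put
$$p_0(x;\theta)\propto e^{(\alpha+\theta)\cdot x},\qquad p_r(x;\zeta_r)\propto e^{(\alpha+\zeta_r)\cdot x+c_r(x)}.$$
Let $\pi\circ p$ be the coordinate of the $m$-projection of $p$, that is, the $\theta$ for which $p_0(x;\theta)$ and $p$ have the same means. The messages are updated by
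$$\xi_r\leftarrow\pi\circ p_r(x;\zeta_r)-\zeta_r,\qquad \zeta_r=\sum_{s\ne r}\xi_s,\tag{2}$$
in turn for turbo decoding and simultaneously for LDPC decoding. An equilibrium satisfies the $m$-condition and the $e$-condition,
$$\pi\circ p_r(x;\zeta_r^*)=\theta^*,\qquad \theta^*=\sum_r(\theta^*-\zeta_r^*).\tag{3}$$

Write $\chi_A=\prod_{i\in A}x_i$. Every function has a unique expansion $F=\sum_AF_A\chi_A$. We also write $F=F^{(i)}+x_i\partial_iF$, where $F^{(i)}$ and $\partial_iF$ do not involve $x_i$.

For a factorizable distribution $p_0$ with means $\eta_i$, we denote expectation by $\langle\cdot\rangle$ and covariance by $\mathrm{Cov}_0$. We put $v_i=1-\eta_i^2$, $I_0=\mathrm{diag}(v_i)$, and
$$F^\perp=F-\langle F\rangle-\sum_i\langle\partial_iF\rangle(x_i-\eta_i).$$
With $p_0=p_0(x;\theta^*)$, Theorem 6 of [1] reads
$$\eta_{MPM}\simeq\eta+b,\qquad b_i=\frac12\sum_{r\ne s}B_{rs}\eta_i=\frac12\sum_{r\ne s}\langle(x_i-\eta_i)c_r^\perp c_s^\perp\rangle.\tag{4}$$
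The last equality holds because the operator $B_r$ of [1] differentiates in the direction $c_r^\perp$. (We follow this operator definition; Appendix IV of [1] displays the opposite overall sign.)

### B. Strength and Overlap of the Interactions

We measure functions by
$$\|F\|_1=\sum_A|F_A|,\qquad \|F\|_*=\max_i\|\partial_iF\|_1.$$
Let the *strength* $w$ and the *overlap* $\varepsilon\le w$ be numbers such that, for all $i\ne j$,
$$\sum_r\|\partial_ic_r\|_1\le w,\qquad \sum_r\|\partial_i\partial_jc_r\|_1\le\varepsilon.\tag{5}$$
We fix $\delta\in(0,1)$ and assume
$$w\le1-\delta,\qquad\varepsilon\le\varepsilon_0(\delta),\tag{6}$$
where $\varepsilon_0(\delta)>0$ is determined in Theorems 1 and 2. Any $c_1,\dots,c_K$ satisfy (6) after multiplication by a small factor, so (6) includes the perturbative regime of [1]. All constants in $O(\cdot)$ depend on $\delta$ alone unless stated otherwise. Vectors are measured in the maximum norm.

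We call $p(x)\propto\exp(a\cdot x+c(x))$ a *model* if $a$ and $c$ are real and the functions $h_i=\partial_ic$ satisfy
$$\|h_i\|_1\le w,\qquad\|h_i\|_*\le\varepsilon.$$
Both $q$ and each $p_r$ are models. Substituting $x_j=s\in[-1,1]$ in the exponent gives a model $p^{j,s}$ on the other bits. For $s=\pm1$ this is a conditional distribution.

## III. Parities under Factorizable Distributions

The following bound does not depend on the length of the parity. Its proof starts from the standard semigroup formula for a covariance.

*Proposition 1:* Let $g$ be complex valued with $|\partial_jg(x)|\le1$ for all $j$ and $x$. Then $|\mathrm{Cov}_0(\chi_A,g)|\le1$ for every $A$.

*Proof:* Let $T_s$ replace each $x_l$ by $\eta_l+s(x_l-\eta_l)$. Expansion in products of the variables $x_l-\eta_l$ gives
$$\mathrm{Cov}_0(F,g)=\sum_jv_j\int_0^1\langle(T_s\partial_jF)\,\partial_jg\rangle\,ds.$$
For $F=\chi_A$ the right side is $\sum_{j\in A}v_j\langle\Phi_j\,\chi_{A\setminus j}\,\partial_jg\rangle$, where
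$$\Phi_j=\int_0^1\prod_{l\in A\setminus j}(1-s\beta_l)\,ds,\qquad\beta_l=1-\eta_lx_l\in[0,2].$$
For $s\le1/2$ we have $|1-(1-s)\beta_l|\le1-s\beta_l$. Pairing $s$ with $1-s$ therefore shows $\Phi_j\ge0$. The choice $g=\chi_A$ gives $\sum_jv_j\langle\Phi_j\rangle=\mathrm{Var}_0(\chi_A)\le1$, and the claim follows. ∎

Taking $g=\sum_l\pm x_l$, we obtain
$$\sum_lv_l|\langle\partial_lF\rangle|\le\|F\|_1.\tag{7}$$

Next fix $A$, and put $A_j=\{l\in A:l>j\}$ and $\gamma_j(\eta)=v_j\prod_{l\in A,\,l<j}\eta_l$. Telescoping gives
$$\chi_A-\prod_{j\in A}\eta_j=\sum_{j\in A}\Big(\prod_{l\in A,\,l<j}\eta_l\Big)(x_j-\eta_j)\chi_{A_j}.\tag{8}$$
With $\eta_l=\tanh t_l$, we have
$$\sum_{j\in A}|\gamma_j|\le2,\qquad\sum_{j,l\in A}\Big|\frac{\partial\gamma_j}{\partial t_l}\Big|\le8,\qquad\sum_{j,l}v_jv_l|\langle\partial_j\partial_lF\rangle|\le8\|F\|_1.\tag{9}$$
To see this, consider independent trials indexed by $A$, with success probabilities $1-|\eta_l|\ge v_l/2$. Then $|\gamma_j|$ is at most twice the probability that the first success is at $j$, and $|\partial\gamma_j/\partial t_j|\le2|\gamma_j|$. For $l<j$, both $|\partial\gamma_j/\partial t_l|$ and $v_jv_l|\langle\partial_j\partial_l\chi_A\rangle|$ are at most four times the probability that the first two successes are at $l$ and $j$.

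Finally, multiplying (8) by $G$ and averaging gives $\mathrm{Cov}_0(\chi_A,G)=\sum_j\gamma_j\langle\chi_{A_j}\partial_jG\rangle$. Hence
$$\sum_{j\in A}\gamma_j\mathrm{Cov}_0(\chi_{A_j},\partial_jG)=\mathrm{Cov}_0(\chi_A,G)-\sum_l\langle\partial_l\chi_A\rangle v_l\langle\partial_lG\rangle=\langle\chi_AG^\perp\rangle.\tag{10}$$

## IV. Perturbation of the Posterior Distribution

In this section $E$ and $\mathrm{Cov}$ refer to a model $p$ with means $m_i=\tanh t_i$. A superscript $j,s$ refers to $p^{j,s}$.

### A. Uniform Analyticity

The analysis rests on the following theorem, proved in Appendix I.

*Theorem 1:* For every $\delta\in(0,1)$ there are $\varepsilon_0,\Delta\in(0,1)$ with the following property. Under (6), every model and every complex $G$ with $\|G\|_*\le\vartheta:=\delta\Delta/8$ satisfy:

1) $E[e^G]\ne0$;

2) $E[e^G\mid x_i=1]/E[e^G\mid x_i=-1]=e^{2u}$ with $|u|\le\Delta$, for every $i$;

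3) $\big|E[\chi_Ae^G]/E[e^G]-E[\chi_A]\big|\le\Delta$ for every $A$.

Define
$$Y_j(G)=\tfrac12\big(E[G\mid x_j=1]-E[G\mid x_j=-1]\big),$$
so that $\mathrm{Cov}(x_j,G)=(1-m_j^2)Y_j(G)$. Cauchy's estimates for the perturbations $zG$ and $zG+z'G'$ give
$$\begin{gathered}|\mathrm{Cov}(F,G)|\le\frac8\delta\|F\|_1\|G\|_*,\qquad|Y_j(G)|\le\frac8\delta\|G\|_*,\\ \kappa(F,G,G')=O(\|F\|_1\|G\|_*\|G'\|_*),\end{gathered}\tag{11}$$
where $\kappa$ is the third joint cumulant.

### B. Effect of One Bit

Suppose that $F$ does not involve $x_j$. The derivative of $E^{j,s}F$ in $s$ is $\mathrm{Cov}^{j,s}(F,h_j)$, so
$$Y_j(F)=\frac12\int_{-1}^1\mathrm{Cov}^{j,s}(F,h_j)\,ds,\qquad|Y_j(F)|\le\frac{8\varepsilon}\delta\|F\|_1.\tag{12}$$
Averaging (8), with $m$ in place of $\eta$, gives
$$E\chi_A-\prod_{j\in A}m_j=\sum_{j\in A}\gamma_j(m)Y_j(\chi_{A_j}),\qquad\Big|E\chi_A-\prod_{j\in A}m_j\Big|\le\frac{16\varepsilon}\delta.\tag{13}$$
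If neither $F$ nor $G$ involves $x_j$, then
$$\mathrm{Cov}^{j,s}(F,G)=\mathrm{Cov}(F,G)+O(\varepsilon\|F\|_1\|G\|_*).\tag{14}$$
Indeed, the derivative of the left side in $s$ is $\kappa^{j,s}(F,G,h_j)$. Moreover, $\mathrm{Cov}(F,G)$ is an average of its values at $s=\pm1$, plus $(1-m_j^2)Y_j(F)Y_j(G)$.

### C. Linear Response

Let $p_0$ be any factorizable distribution whose half log-odds differ from $t$ by $O(\varepsilon)$. By (7), (11), and (13), for $F$ not involving $x_j$,
$$E^{j,s}F=\langle F\rangle+O(\varepsilon\|F\|_1).\tag{15}$$
We define three matrices at $p_0$:
$$J_{ij}=\langle\partial_i\partial_jc\rangle,\qquad W_{ij}=\mathrm{Cov}_0(h_i,h_j),\qquad\Gamma=(I_0^{-1}-J)^{-1}.\tag{16}$$
By (7), the absolute row sums of $JI_0$ are at most $w$. Thus $\Gamma=I_0\sum_{n\ge0}(JI_0)^n$ exists, and
$$|(\Gamma y)_l|\le v_l\|y\|_\infty/\delta.\tag{17}$$

Let $G$ be real. We multiply $p$ by $e^{zG}$ and differentiate the identity in (13) at $z=0$. The derivative of $t_l$ is $u_l=Y_l(G)=O(\|G\|_*)$.

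On the left side, the derivative of $\prod m_j$ is the covariance of $\chi_A$ and $u\cdot x$ under the factorizable distribution with means $m$. By the cumulant bound in (11), applied with $c=0$, it equals $\sum_l\langle\partial_l\chi_A\rangle v_lu_l+O(\varepsilon\|G\|_*)$.

On the right side, the derivatives of the $\gamma_j$ contribute $O(\varepsilon\|G\|_*)$, by (9) and (12). By (14) and (15), the derivative of $Y_j(\chi_{A_j})$ is
$$\frac12\sum_{s=\pm1}s\,\mathrm{Cov}^{j,s}(\chi_{A_j},G^{(j)}+s\,\partial_jG)=\mathrm{Cov}_0(\chi_{A_j},\partial_jG)+O(\varepsilon\|G\|_*).$$
We replace $\gamma_j(m)$ by $\gamma_j(\eta)$ using (9), and then apply (10). With $e_l=u_l-\langle\partial_lG\rangle$, linearity gives
$$\mathrm{Cov}(F,G)=\mathrm{Cov}_0(F,G)+\sum_l\langle\partial_lF\rangle v_le_l+O(\varepsilon\|F\|_1\|G\|_*).\tag{18}$$

It remains to find $e$. We have $u_l=\frac12\sum_{s=\pm1}E^{l,s}\partial_lG+Y_l(G^{(l)})$, while (12) and (14) give
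$$Y_l(G^{(l)})=\mathrm{Cov}(h_l,G)-\mathrm{Cov}(x_l\partial_lG,h_l)+O(\varepsilon\|h_l\|_1\|G\|_*).\tag{19}$$
The second covariance is $O(\varepsilon\|G\|_*)$ by (11). Hence (15) yields $e_l=\mathrm{Cov}(h_l,G)+O(\varepsilon\|G\|_*)$. Applying (18) with $F=h_l$, we get
$$e_l=\mathrm{Cov}_0(h_l,G)+(JI_0e)_l+O(\varepsilon\|G\|_*).$$
Solving for $e$, substituting in (18), and using (7) proves the following.

*Proposition 2:* For all real $F$ and $G$,
$$\mathrm{Cov}(F,G)=\mathrm{Cov}_0(F,G)+\sum_{l,k}\langle\partial_lF\rangle\Gamma_{lk}\mathrm{Cov}_0(h_k,G)+O(\varepsilon\|F\|_1\|G\|_*).$$

## V. Global Convergence of Iterative Decoding

Put $w_{ri}=\|\partial_ic_r\|_1$. The update (2) gives $|\xi_{ri}|\le w_{ri}$. We may therefore discard the components with $w_{ri}=0$ and use the norm $\max_{r,i}|\xi_{ri}|/w_{ri}$.

Consider a tangent vector of norm one. It moves $\zeta_r$ in a direction $y$ with $|y_i|\le w-w_{ri}$. Let $u$ be the resulting derivative of $\pi\circ p_r$, so that the new message has derivative $u-y$.

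We apply section IV-C to the model $p_r$, with $G=y\cdot x$ and with $p_0$ equal to the $m$-projection of $p_r$. Equations (18) and (7) give $|\mathrm{Cov}(h_i,G)|\le w_{ri}(\|u\|_\infty+O(\varepsilon))$. Equation (12) gives $\mathrm{Cov}(x_i,h_i)=O(\varepsilon w_{ri})$. Since $u_i-y_i=Y_i(G^{(i)})$, (19) shows
$$|u_i-y_i|\le w_{ri}\big(\|u\|_\infty+O(\varepsilon)\big).$$
At an index where $|u_i|$ is largest, this implies
$$\|u\|_\infty\le\frac{w-w_{ri}+O(\varepsilon)}{1-w_{ri}}\le w+O(\varepsilon).$$
Every component of the update thus has Lipschitz constant at most $w+O(\varepsilon)$ in the weighted maximum norm. We decrease $\varepsilon_0$ so that this is at most $1-\delta/2$. A full round of updates is then a contraction, whether it is simultaneous or sequential.

*Theorem 2:* Under (6), the equilibrium is unique, and both schedules converge to it geometrically from any initial messages.

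## VI. Analysis of the Error of the Soft Output

### A. Order of the Error

Let $p$ be a model and $\varphi(s)=E^{i,s}h_i$. This is the logarithmic derivative of the normalizing sum of $p^{i,s}$, so $t_i-a_i=\frac12\int_{-1}^1\varphi$. By (11), $\varphi'=O(\varepsilon\|h_i\|_1)$ and $\varphi''=O(\varepsilon^2\|h_i\|_1)$. Up to errors of the latter order,
$$t_i-a_i=\varphi(0),\qquad Eh_i=\varphi(0)+m_i\varphi'(0),\qquad\varphi'(0)=\mathrm{Var}(h_i),$$
where the last relation is (14). We obtain an equation of the Thouless–Anderson–Palmer type [6]:
$$t_i-a_i=Eh_i-m_i\mathrm{Var}(h_i)+O(\varepsilon^2\|h_i\|_1).\tag{20}$$

Let $\hat\theta=\pi\circ q$, and let $f_i(\theta)$ be the mean of $\partial_i(c_1+\dots+c_K)$ under $p_0(x;\theta)$. Applied to $q$, (20) and (13) give $\hat\theta=f(\hat\theta)+O(w\varepsilon)$. Applied to each $p_r$ and summed by (3), they give $\theta^*=f(\theta^*)+O(w\varepsilon)$. Since $f$ is $w$-Lipschitz by (7),
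$$\hat\theta-\theta^*=O(w\varepsilon).\tag{21}$$
We may therefore use $p_0=p_0(x;\theta^*)$ in section IV-C for $q$ as well as for every $p_r(x;\zeta_r^*)$.

### B. Complete Principal Term

Let $p$ be one of these models. We return to (13). By (12), (14), and Proposition 2,
$$Y_j(\chi_{A_j})=\mathrm{Cov}_0(\chi_{A_j},h_j)+\sum_{l\in A_j}\langle\partial_l\chi_{A_j}\rangle(\Gamma W)_{lj}+O(\varepsilon^2).$$
Replacing $\gamma_j(m)$ by $\gamma_j(\eta)$ in (13) costs $O(\varepsilon^2)$, by (9) and (12). The first terms then sum to $\langle\chi_Ac^\perp\rangle$, by (10). The second terms sum to $\sum_{j<l}\langle\partial_j\partial_l\chi_A\rangle v_j(\Gamma W)_{lj}$.

The same calculation holds with the order of the bits reversed. Let $\bar E$ denote expectation under the factorizable distribution with means $m$. Averaging the two orders gives
$$EF=\bar EF+\langle Fc^\perp\rangle+\frac12\sum_{j,l}\langle\partial_j\partial_lF\rangle v_j(\Gamma W)_{lj}+O(\varepsilon^2\|F\|_1).\tag{22}$$
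Proposition 2 also gives $\mathrm{Var}(h_i)=W_{ii}+(J\Gamma W)_{ii}+O(\varepsilon^2\|h_i\|_1)$. Substituting both results in (20), we find
$$t_i-a_i=\bar Eh_i+S_i(c)+\ell_i(c)+O(\varepsilon^2\|h_i\|_1),\tag{23}$$
where $S_i(c)=\langle h_ic^\perp\rangle-\eta_iW_{ii}$ and
$$\ell_i(c)=\frac12\sum_{j,l}\langle\partial_i\partial_j\partial_lc\rangle\,v_j(\Gamma W)_{lj}-\eta_i(J\Gamma W)_{ii}.\tag{24}$$
In $S(c_r)$ and $\ell(c_r)$, the matrices (16) are formed from $c_r$ instead of $c$.

By (11), $W_{ij}=O(\varepsilon\|h_i\|_1)$. Together with (7), (9), (10), and (17), this gives
$$S_i(c)=O(\varepsilon\|h_i\|_1),\qquad\ell_i(c)=O(w\varepsilon\|h_i\|_1).\tag{25}$$

To identify $S$, write $c^\perp=R+(x_i-\eta_i)(h_i-\langle h_i\rangle)$, where $R$ has mean zero and does not involve $x_i$. Since $\langle(x_i-\eta_i)^3\rangle=-2\eta_iv_i$, we get $\langle(x_i-\eta_i)(c^\perp)^2\rangle=2v_iS_i(c)$. Thus (4) says that
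$$S(c)-\sum_rS(c_r)=I_0^{-1}b.$$

We now apply (23) to $q$. We also apply it to each $p_r$ and sum, using (3) and (5). The results are
$$\begin{aligned}\hat\theta&=f(\hat\theta)+S(c)+\ell(c)+O(w\varepsilon^2),\\ \theta^*&=f(\theta^*)+\sum_r\big(S(c_r)+\ell(c_r)\big)+O(w\varepsilon^2).\end{aligned}$$
Taylor's formula, (11), and (21) give
$$f(\hat\theta)-f(\theta^*)=JI_0(\hat\theta-\theta^*)+O(w\varepsilon^2),\qquad\eta_{MPM}-\eta=I_0(\hat\theta-\theta^*)+O(w\varepsilon^2).$$
We subtract the two equations and solve for $\hat\theta-\theta^*$, which proves (26) below. Then (27) follows from (17), (25), and $\Gamma I_0^{-1}b=b+\Gamma JI_0(I_0^{-1}b)$. This establishes the main result.

*Theorem 3:* Let $q$ be any posterior (1) satisfying (5) and (6), and let $\eta$ be the soft output of iterative decoding. With $b$, $\Gamma$, and $\ell$ evaluated at $p_0(x;\theta^*)$ by (4), (16), and (24),
$$\eta_{MPM}=\eta+\Gamma\Big(I_0^{-1}b+\ell(c)-\sum_{r=1}^K\ell(c_r)\Big)+O(w\varepsilon^2).\tag{26}$$
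In particular,
$$\eta_{MPM}=\eta+O(w\varepsilon),\qquad\eta_{MPM}=\eta+b+O(w^2\varepsilon).\tag{27}$$
The estimates hold on every bit, with constants depending only on $\delta$.

### C. Remark on the New Terms

The matrix $\Gamma$ carries an error created at one bit to the other bits. The vector $\ell$ accounts for longer loops. For pairwise interactions $W=JI_0J$, and $\ell$ is the gradient in $\eta$ of the ring sum $\sum_{n\ge3}\mathrm{tr}(I_0J)^n/(2n)$. Terms of this kind are familiar from formal expansions [3]–[5], [7]. For longer checks, $W$ also contains the covariances $\langle h_i^\perp h_j^\perp\rangle$.

## VII. Improving the Soft Output

### A. Structural Terms for LDPC Codes

For an LDPC code, $c_r=\rho\tilde y_r\chi_{\mathcal L_r}$, where $\mathcal L_r$ is the support of row $r$ and $\tilde y_r=\pm1$ is the syndrome bit. Suppose that the column weights are at most $d$ and that two columns overlap in at most $D\le d$ positions. We may then take $w=d\rho$ and $\varepsilon=D\rho$, whatever the row weights.

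Applying (25) to a single check shows that $\sum_r\ell(c_r)=O(d\rho^3)$, so this sum can be dropped from (26). The other terms are computable in polynomial time from $\langle\chi_A\rangle=\prod_{j\in A}\eta_j$ and one matrix inversion.

Each $c_r^\perp$ is a combination of products of at least two centered bits of $\mathcal L_r$. A term of $b$ can therefore be nonzero only if $|\mathcal L_r\cap\mathcal L_s|\ge2$. We obtain a quantitative form of [1, Theorem 7].

*Corollary 1:* Suppose that $d\rho\le1-\delta$ and $D\rho\le\varepsilon_0(\delta)$, with $D\ge1$. Then
$$\eta_{MPM}=\eta+\Gamma\big(I_0^{-1}b+\ell(c)\big)+O(dD^2\rho^3).$$
If there are no loops of length four, then $D=1$ and $b=0$. In this case the error is $O(d^2\rho^3)$ before correction and $O(d\rho^3)$ after it.

The order $w^2\varepsilon$ in (27) is attained. Take $N=d+1$, one check on each pair of bits, $\tilde y_r=1$, and $\alpha_i=\beta>0$. All bits then have the same output $\eta\ge\tanh\beta$ and the same variance $v$. The eigenvalues of $J$ are $w=d\rho$, on the constant vector, and $-\rho$. Hence (26) becomes
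$$\eta_{MPM,i}-\eta=-\frac{\eta v^3}{(1-wv)^2}\,w^2\varepsilon+O(w\varepsilon^2).$$
For fixed $\beta$ and $w<1$, the error is of order $1/d$ although $b=0$.

### B. Corrections of Arbitrary Accuracy

We combine Theorem 1 with the interpolation method of [17]. Put $G=c-\theta^*\cdot x$. Since $|\theta_i^*|\le w$, we have $\|G\|_*\le2$. Consider the $e$-geodesic
$$q_z(x)\propto p_0(x;\theta^*)e^{zG(x)},$$
whose means $\eta(z)$ run from $\eta$ at $z=0$ to $\eta_{MPM}$ at $z=1$.

Every $q_z$ with $z\in[0,1]$ is a model. By Theorem 1, $\eta_i(z)$ is analytic and bounded by $2$ on the set $\Omega$ of complex numbers within distance $\vartheta/2$ of $[0,1]$. Its Taylor coefficients at zero are $\kappa_{n,i}/n!$, where $\kappa_{n,i}$ is the joint cumulant under $p_0$ of $x_i$ and $n$ copies of $G$.

There are $\lambda\in(0,1)$ and a polynomial $\phi$, depending only on $\vartheta$, such that $\phi(0)=0$, $\phi(\lambda)=1$, and $\phi$ maps the unit disc into $\Omega$ [17, Sec. 2.2]. Let $\omega_{P,n}$ be the value at $\lambda$ of $\phi^n$ truncated after degree $P$. The Taylor coefficients of $\eta_i\circ\phi$ have modulus at most $2$, so
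$$\Big|\eta_{MPM,i}-\eta_i-\sum_{n=1}^P\omega_{P,n}\frac{\kappa_{n,i}}{n!}\Big|\le\frac{2\lambda^{P+1}}{1-\lambda}.\tag{28}$$
Only $\|\theta^*\|_\infty\le1$ was used, so the equilibrium need not be known exactly.

If $c$ has $T$ monomials, the required moments can be multiplied out in $(N+T)^{O(P)}$ operations. For bounded row and column weights one can do better, as in [18]. A cumulant vanishes on independent groups of arguments, so only connected sets of at most $P$ monomials touching $i$ contribute. There are $e^{O(P)}$ such sets, with a constant depending on the weights. Each involves $O(P)$ bits, and its contribution is found in $e^{O(P)}$ operations by inclusion–exclusion over its subsets.

*Theorem 4:* Under (6), inequality (28) holds for every $P$, with $\lambda<1$ depending only on $\delta$. Accuracy $\tau<1/2$ is reached in $(N+T)^{O(\ln(1/\tau))}$ arithmetic operations. For LDPC codes of bounded row and column weights, the cost is polynomial in $N$ and $1/\tau$.

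### C. Optimality of the Range

Fix $w>1$ and put $\rho=w/d$. For large $d$ we have $(d-1)\tanh\rho>1$. We use checks on the edges of a simple graph of maximum degree $d$, so that $\varepsilon=w/d$ is arbitrarily small.

First take the complete graph of section VII-A, starting from zero messages. The common half log-odds sent by the bits evolve by
$$t\leftarrow\beta+(d-1)\tanh^{-1}(\tanh\rho\,\tanh t),$$
starting from $t=\beta$. This map is increasing and concave for $t>0$. The limit therefore exceeds the positive fixed point for $\beta=0$. As $d\to\infty$, that fixed point tends to the positive root $t_w$ of $t=w\tanh t$. On the other hand, $\eta_{MPM}\to0$ as $\beta\to0$ for each fixed $d$, by symmetry.

Next take $\tilde y_r=-1$. Sly and Sun [19, Theorem 2] proved that, for $d\ge3$ and $(d-1)\tanh\rho>1$, the partition function of this antiferromagnetic Ising model with $\alpha=0$ on $d$-regular graphs has no fully polynomial randomized approximation scheme unless $\mathrm{NP}=\mathrm{RP}$.

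An algorithm for the means, valid for all $\alpha$, would give such a scheme. We fix the bits one at a time, each to a value of estimated conditional probability at least $1/2$. Each step deletes a vertex and shifts $\alpha$. The product of the estimates gives $q(x)$ for one word, and hence the partition function, within a factor $1+O(N\tau)$.

*Theorem 5:* Let $w>1$. For all large $d$, consider LDPC codes with row weight two, column weights at most $d$, no loops of length four, and $\rho=w/d$. The decoding error on this class can exceed $\frac12\tanh t_w$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm computes $\eta_{MPM}$ on this class to accuracy $\tau$ in time polynomial in $N$ and $1/\tau$.

## VIII. Discussion and Conclusion

We have replaced the formal error formula (4) by the expansion (26), which holds for a single code and has a uniform remainder. The curvature term of [1] is one part of the error of first order in the overlap. The other parts come from its propagation by $\Gamma$ and from the longer loops in $\ell$. In the same range the decoder converges globally and can be corrected to any accuracy. Theorem 5 shows that the strength cannot be allowed to exceed one, however small the overlap.

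Two limitations remain. First, the constant $\varepsilon_0(\delta)$ given by our proof is very small, so for LDPC codes the critical strength is approached only at large column weight. Theorem 1 answers the question of [16, Sec. 3.5] under this additional hypothesis, and we do not know whether it can be removed.

Second, (6) excludes hard parity constraints. It also excludes long turbo codes with recursive encoders at a fixed noise level, because their strength grows with $N$. In view of Theorem 5, an extension to these cases must use the structure of the code or the statistics of the channel.

## Appendix I
## Proof of Theorem 1

We use induction on the number of bits, as in [16]. Part B sums out one bit of a parity, in the spirit of the correlation equations of [14], [15]. Part C treats the remaining parities by Proposition 1.

Put $\Delta'=(1-3\delta/4)\Delta$, and define $\Lambda_0$ by $\exp(-(\Lambda_0-1)/e^2)=\delta/48$. We take $\Delta\le\delta/24$ and $\varepsilon_0\le\delta^2/1152$, and decrease both once more in part C. We prove 2) with $\Delta'$ in place of $\Delta$.

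The case $N=0$ is trivial. Assume the theorem for fewer than $N$ bits. The first two bounds in (11), and also (12) and (13), then hold for those smaller models. A tilde marks a quantity computed with $c+G$ in place of $c$.

### A. One Bit

Fix $i$, and let
$$Z(s)=\sum_{(x_j)_{j\ne i}}\exp\Big(\sum_{j\ne i}a_jx_j+c^{(i)}+sh_i\Big),\qquad -1\le s\le1.$$
The substitution $x_i=s$ does not increase $\|G\|_*$, so $\tilde Z(s)\ne0$ by induction. For every set $B$ not containing $i$, statement 3) gives
$$\big|\tilde E^{i,s}[\chi_B(h_i+\partial_iG)]-E^{i,s}[\chi_Bh_i]\big|\le w\Delta+2\vartheta\le\Delta'.\tag{29}$$
For $B=\emptyset$ this bounds the logarithmic derivative of $\tilde Z/Z$. Hence
$$\tilde Z(s)=CZ(s)e^{\psi(s)},\qquad C\ne0,\quad|\psi(s)|\le\Delta'.\tag{30}$$
This proves 2). It also proves 1), since $E[e^G]/C$ is an average of $e^{\psi(1)}$ and $e^{\psi(-1)}$, which have positive real parts.

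To prove 3), change the signs of the coordinates so that all $a_j\ge0$. This preserves the norms. Put
$$\lambda_j=e^{-2a_j}\le1,\qquad\Lambda=\sum_{j\in A}\lambda_j.$$
Since $|h_j(x)|\le1$, the odds of $x_j=-1$ lie in $[e^{-2}\lambda_j,e^2\lambda_j]$, and this remains true after substitutions for other bits. In particular, the mean of $x_j$ has modulus at most $1-e^{-2}\lambda_j$.

### B. The Case $\Lambda>\Lambda_0$

Choose $i\in A$, and put $B=A\setminus i$,
$$f_0(s)=E^{i,s}\chi_B,\qquad f_1(s)=E^{i,s}[\chi_Bh_i].$$
Applying (13) and (11) to $p^{i,s}$ gives
$$|f_0|\le e^{-(\Lambda_0-1)/e^2}+16\varepsilon/\delta,\qquad|f_1|\le|f_0|+8\varepsilon/\delta.$$
Both are therefore at most $\sigma=\delta/24$.

Define
$$Q(s)=\frac{\lambda_iZ(s)}{Z(1)+\lambda_iZ(-1)},\qquad Q_0=Q(1)+Q(-1)\in(0,1].$$
Convexity of $Z$ gives $\int_{-1}^1Q\le Q_0$. Since $(Zf_0)'=Zf_1$,
$$E\chi_A=\frac{Z(1)f_0(1)-\lambda_iZ(-1)f_0(-1)}{Z(1)+\lambda_iZ(-1)}=(1-Q_0)f_0(1)+\int_{-1}^1Qf_1\,ds.$$
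The same identity holds with tildes, where $\tilde f_1=\tilde E^{i,s}[\chi_B(h_i+\partial_iG)]$.

We have $|\tilde f_0-f_0|\le\Delta$ by induction, and $|\tilde f_1-f_1|\le\Delta'$ by (29). By (30), each of $\tilde Q(s)/Q(s)$ and $\tilde Q_0/Q_0$ is a ratio of two averages of $e^\psi$, and so lies within $4\Delta$ of one. Subtracting the two identities gives
$$\begin{aligned}|\tilde E\chi_A-E\chi_A|&\le(1-Q_0+4\Delta Q_0)\Delta+(1+4\Delta)Q_0\Delta'+8\Delta Q_0\sigma\\&\le\Delta-Q_0\Delta\big(3\delta/4-8\Delta-8\sigma\big)\le\Delta.\end{aligned}$$

### C. The Case $\Lambda\le\Lambda_0$

Let $\mu$ be the distribution of $X=\{j\in A:x_j=-1\}$. Let $\nu$ be the factorizable distribution with odds $o_j=\mu(\{j\})/\mu(\emptyset)$. The constants in this part depend on $\delta$ but not on $\Delta$.

We first compare $\mu$ with $\nu$. Take distinct $j,l\in A$, condition on the other bits of $A$, and substitute $x_l=s$. By the second bound in (11), the half log-odds of $x_j$ has derivative at most $8\varepsilon/\delta$ in modulus with respect to $s$. Thus $\ln(\mu(X\cup j)/\mu(X))$ changes by at most $32\varepsilon/\delta$ when $l$ is added to $X$. It follows that
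$$\Big|\ln\frac{\mu(X)}{\mu(\emptyset)}-\ln\prod_{j\in X}o_j\Big|\le\frac{16\varepsilon}\delta|X|^2.$$
Both weights in this formula are at most $\prod_{j\in X}e^2\lambda_j$, whose sum over $|X|=n$ is at most $(e^2\Lambda_0)^n/n!$. Both families of weights have total at least one. Summing and normalizing, we obtain
$$\sum_X(1+|X|)\,|\mu(X)-\nu(X)|=O(\varepsilon),\qquad E_\mu e^{3|X|}=O(1).\tag{31}$$

Next we apply part A after conditioning on all but one bit of $A$. Along each edge of the cube, $E[e^G\mid X]$ changes by a factor with a logarithm of modulus at most $2\Delta'$. Around a square these logarithms sum to zero, because the sum lies in $2\pi\sqrt{-1}\,\mathbb Z$ and has modulus less than $2\pi$. Since the squares generate all cycles of the cube,
$$E[e^G\mid X]=C'e^{g(X)},\qquad C'\ne0,\quad g(\emptyset)=0,\quad|\partial_jg|\le\Delta'.$$
In particular $|g(X)|\le2\Delta|X|$. For small $\Delta$, (31) and Taylor's formula give
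$$\tilde E\chi_A-E\chi_A=\frac{\mathrm{Cov}_\mu(\chi_A,e^g)}{E_\mu e^g}=\mathrm{Cov}_\nu(\chi_A,g)+O(\Delta^2+\varepsilon\Delta).$$
By Proposition 1, the last covariance has modulus at most $\Delta'=(1-3\delta/4)\Delta$. We choose $\Delta$ and $\varepsilon_0$, depending only on $\delta$, so that the remainder is at most $3\delta\Delta/4$. This proves 3) and completes the induction. ∎
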